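# A Note on the Number of Neighbors Needed by Distance-Weighted k-Nearest Neighbor Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let n training patterns be drawn in ℝ^d, with k → ∞ and k/n → 0. Over the distributions that give probability at most r^s to small balls of radius r, where 0 < s < d, Dudani's distance-weighted k-nearest neighbor rule is consistent if and only if k/log n → ∞. If k ~ λ log n, the worst-case upper limit of its excess over the Bayes error is of order min(1, λ^(−1/2)). If k = o(log n), the worst case is exactly the error of the single nearest neighbor rule. Matching bounds are proved for other restrictions on the probabilities of balls, subject to a doubling condition. For any number of classes, no rule whose weights are nonincreasing in distance is asymptotically worse than the single nearest neighbor rule.**

## I. INTRODUCTION

Bailey and Jain [1] proved that, for fixed $k$ and an infinite training set, no weighting of the $k$ nearest neighbors gives a smaller probability of error than the majority rule. They were replying to Dudani [2], who weights each neighbor by the difference between the $k$th distance and its own. In their experiments, Dudani's rule lost to the majority rule with tie-breaking at moderate $k$, but its error stayed nearly constant at large $k$. Their theorem gives the sign of the loss from weighting. It does not give its size, and it does not cover growing $k$.

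MacLeod, Luk, and Titterington [3] later showed that weighting can help in finite samples. Stone [4] proved that the majority rule is consistent for every distribution when $k\to\infty$ and $k/n\to0$, and he also treated weights fixed by rank. For smooth densities, Samworth [5] and Xing, Song, and Cheng [6] obtained error expansions for rank weights and inverse-distance weights. In those expansions, suitable nonnegative weights change only a constant factor.

In this note we determine how far the lower bound of [1] can be raised for Dudani's rule. Section II gives an example in which the distances spread over $m$ scales and $k$ neighbors do the work of only about $k/m$. Section III proves an upper bound to complement [1]: with any number of classes, nonincreasing weights are never asymptotically worse than a single neighbor. Section IV shows that the example is the worst possible up to constants. This yields a necessary and sufficient condition on $k$, and the order of the excess error when the condition fails.

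The condition $k/\log n\to\infty$ is familiar as a sufficient condition for almost sure convergence [7]. Here it is necessary for convergence of the mean error. Our lower bounds use a nested construction, in the spirit of Preiss's example against the majority rule in infinite dimension (see [8]). Ours works on the line, where the majority rule is consistent.

## II. AN EXAMPLE FOR THE FINITE SAMPLE CASE

Let the test pattern $x\in\mathbb R^d$ have distribution $\mu$, and put $p_j(x)=P(w_j\mid x)$ for the classes $w_1,\dots,w_c$. The $n$ training patterns and their classes are drawn independently from the same model. The $k$ nearest have Euclidean distances $r_1\le\dots\le r_k$ from $x$ and classes $\theta_1,\dots,\theta_k$. Equal distances are ordered by independent uniform marks attached to the training patterns.

A weighted rule $T$ assigns weights $t_i\ge0$, not all zero. They may depend on the patterns but not on their classes. The rule selects a class with the largest total
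$$\tau_j=\sum_{i:\,\theta_i=w_j}t_i,$$
choosing at random among tied classes. Its probability of error is $P_n(e\mid T)$. The majority rule $M$ has equal weights. Dudani's rule $D$ has, up to a common factor,
$$t_i=r_k-r_i,$$
with equal weights if $r_k=r_1$. The Bayes error and the limiting error of the single nearest neighbor rule [4], [9] are
$$P^*=1-E\max_jp_j(x),\qquad P_{NN}=1-E\sum_jp_j(x)^2.$$

All cubes below are parallel to the axes. Put $a_q=4^{-q-1}$, and let $e_1$ be the first coordinate vector. A *ladder* in a cube of side $\ell$ and center $z$ consists of $m$ smaller cubes, called *rungs*. Rung $q$ has center $z+\ell a_qe_1$ and diameter $\ell a_m/8$, for $q=1,\dots,m$.

We say that $\mu$ has *type* $(m,\pi)$ if there are $1/\pi$ congruent cubes with disjoint interiors, each containing a ladder whose rungs have probability $\pi/m$ each. The expected number of training patterns in a rung is then $\Lambda=n\pi/m$.

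*Lemma 1:* Let $\mu$ have type $(m,\pi)$, where $\pi\le1/2$, $n\pi\ge Kk$, $K\ge16$, and $k\ge2$.

a) Rule $D$ disagrees with the single nearest neighbor rule with probability at most $2/K+2/k+6\Lambda$.

b) Suppose $16\le\Lambda\le k/6$. If there are two classes and $p_1-p_2$ is a constant $\delta$ with $0<\delta\le1/(160\sqrt\Lambda)$, then $P_n(e\mid D)\ge P^*+\delta/100$.

*Proof:* Rescale so that $\ell=1$, and put $\epsilon=a_m/8$. Condition on $x$. Let it lie in rung $i$ of its ladder, and let $\nu_q$ count the training patterns in rung $q$ of that ladder. The distance from $x$ to a point of rung $q$ is within $\epsilon$ of $|a_i-a_q|$. Hence the patterns in rungs $i,\dots,m$ are closer to $x$ than $a_i$, and all other training patterns are farther.

Let $F$ be the event $\nu_i+\dots+\nu_m\ge k$. The index $i$ is uniformly distributed, so with probability at least $1-2/K$ this binomial sum has mean at least $2k$. In that case $F$ fails with probability at most $2/k$, by Chebyshev's inequality.

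Let $h$ be the first index $h\ge i$ with $\nu_h>0$. If $F$ holds and $\nu_h<k$, then
$$a_i-a_{h+1}-\epsilon\le r_k<a_i.$$
All patterns in rung $h$ are therefore among the neighbors, and the weights satisfy
$$t\ge a_h-a_{h+1}-2\epsilon\ge a_h/2\quad\text{in rung }h,\tag{1}$$
$$t\le a_q+\epsilon\le9a_q/8\quad\text{in any rung }q\ge h.\tag{2}$$

For a), condition also on $h$ and on the smallest sample index of a pattern in rung $h$. Each other training pattern is then conditioned only to avoid a set of probability at most $1/2$. Thus
$$Y=(\nu_h-1)+\sum_{q>h}4^{h-q}\nu_q$$
has conditional mean at most $8\Lambda/3$, and $Y\ge4/9$ has probability at most $6\Lambda$. If $F$ holds and $Y<4/9$, then $\nu_h=1$. By (1) and (2), the nearest neighbor then outweighs all the others together.

For b), the inequalities of Chebyshev and Markov show that each of the events
$$\nu_i\ge\Lambda/2,\qquad\sum_{q\ge i}4^{i-q}\nu_q\le16\Lambda/3$$
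fails with probability at most $1/4$. Since $k\ge96$, both hold together with $F$ with probability at least $\frac78(\frac12-\frac2k)\ge\frac25$. Then $h=i$ and $\nu_i<k$, and (1) and (2) give
$$\sum_lt_l\le6\Lambda a_i,\qquad\sum_lt_l^2\ge\Lambda a_i^2/8.\tag{3}$$

Fix patterns satisfying (3). The difference $S=\tau_1-\tau_2$ is a weighted sum of independent signs of mean $\delta$. Its mean, divided by its standard deviation, is at most $\delta\sqrt{288\Lambda/(1-\delta^2)}<1/8$.

Let $Z$ be $S$ standardized. Each standardized sign has fourth moment $(1+3\delta^2)/(1-\delta^2)<3$, so $EZ^4\le3$. Hölder's inequality gives $E|Z|\ge3^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\frac1{2\sqrt3}\le E\max(-Z,0)\le\frac18+P(Z<-1/8)^{1/2}.$$
Hence $P(S<0)\ge1/40$ for these patterns. Overall, $D$ selects $w_2$ with probability at least $1/100$, and its excess error is $\delta$ times that probability. ∎

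With $n\pi=16k$ and $96\le m\le k$, part b) gives an excess error of order $\sqrt{m/k}$. For two classes with constant probabilities, Hoeffding's inequality bounds the excess error of $M$ by $\delta e^{-k\delta^2/2}\le k^{-1/2}$. The weights thus cost a factor of order $\sqrt m$ in this example.

## III. ASYMPTOTIC PERFORMANCE OF A WEIGHTED RULE

From now on $k$ may depend on $n$. Call a rule *monotone* if $t_1\ge\dots\ge t_k$. Rules $M$ and $D$ are monotone.

*Theorem 1:* Let $k/n\to0$. For every distribution, every number of classes, and every monotone rule $T$,
$$\limsup_{n\to\infty}P_n(e\mid T)\le P_{NN}.$$
For fixed $k$, monotonicity is not needed.

For fixed $k$, this theorem and [1] place every weighted rule between the majority rule and the single nearest neighbor rule. The proof needs two lemmas. For two classes and no ties, the first is a form of the Moore–Shannon inequality [10].

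*Lemma 2:* Fix the weights, and let the $k$ classes be independent with common distribution $(q_1,\dots,q_c)$. Let $Q_j$ be the probability that $w_j$ is selected. If $J$ is a set of indices with $\min_{j\in J}q_j\ge\max_{j\notin J}q_j$, then
$$\sum_{j\in J}Q_j\ge\sum_{j\in J}q_j.$$

*Proof:* Both $Q$ and $q$ sum to one, and $Q_j=0$ when $q_j=0$. It therefore suffices to show that $q_1\ge q_2>0$ implies $Q_1/q_1\ge Q_2/q_2$.

Condition on the set $U$ of neighbors whose class is $w_1$ or $w_2$, and on the classes of the other neighbors. If $U$ has total weight zero, neither class can win. Otherwise fix $v\in U$ with $t_v>0$.

Implement the random tie-breaking by independent uniform priorities for the classes. Of the two priority values drawn for $w_1$ and $w_2$, let a fair coin decide whether the higher goes to the class of $v$ or to the other class. This does not change the distribution of the outcome. Condition on the coin and on the values.

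There is now one family $\mathcal A$ of subsets of $U$ such that either of the two classes wins exactly when the set it holds belongs to $\mathcal A$. This family is increasing: adding neighbors of weight zero changes nothing, and adding positive weight to a winner makes it the strict winner. Also, $\mathcal A$ never contains both a set and its complement in $U$. We may assume that $\mathcal A$ is nonempty.

Let $\phi(\alpha)$ be the probability of $\mathcal A$ when each member of $U$ is included independently with probability $\alpha$. Then $\phi(1/2)\le1/2$. For a nonempty increasing family, the function
$$\psi(\alpha)=\log\phi(\alpha)/\log\alpha$$
is nonincreasing on $(0,1)$ [11, Theorem 2.38]. Take $\alpha=q_2/(q_1+q_2)\le1/2$. Then $\psi(\alpha)\ge1$, and
$$\frac{\phi(1-\alpha)}{1-\alpha}\ge(1-\alpha)^{\psi(\alpha)-1}\ge\alpha^{\psi(\alpha)-1}=\frac{\phi(\alpha)}{\alpha}.$$
The conditional probabilities of selecting $w_1$ and $w_2$ are $\phi(1-\alpha)$ and $\phi(\alpha)$. Averaging proves the lemma. ∎

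*Lemma 3:* Let $k/n\to0$. For $\mu$-almost every $x$, one can construct auxiliary classes $\theta'_1,\dots,\theta'_k$ with the following properties. Given the training patterns and their marks, they are independent with distribution $p(x)$. Moreover,
$$R=\max_{l\le k}\frac1l\,\#\{i\le l:\theta_i\ne\theta'_i\}\to0\quad\text{in probability}.$$

*Proof:* Write $B(x,r)$ for the closed ball. By the Lebesgue–Besicovitch theorem [12, Sec. 1.7], almost every $x$ is in the support of $\mu$ and is such that the $\mu$-average over $B(x,r)$ of
$$f(y)=\tfrac12\sum_j|p_j(y)-p_j(x)|$$
tends to zero with $r$. The same then holds for open balls. Fix such an $x$.

Give each training pattern $y$ an auxiliary class with distribution $p(x)$, coupled so that it differs from the true class with probability $f(y)$. Call such a difference a mismatch. Following the tie-breaking device of [13], if $y$ has mark $\xi$, put
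$$U=\mu\{z:\|z-x\|<\|y-x\|\}+\xi\,\mu\{z:\|z-x\|=\|y-x\|\}.$$
These variables are independent and uniform on $[0,1]$, and their order is almost surely the neighbor order.

The measure $P(y\in\cdot\,,U\le u)$ is a convex combination of the restrictions of $\mu$ to an open and a closed ball about $x$. Their common radius tends to zero with $u$. Hence, for $0<\epsilon<1/16$, there is $u_0\in(0,1)$ such that
$$P(\text{mismatch},\ U\le u)\le\epsilon u\qquad(u\le u_0).$$

Put $V=\epsilon U$ for a mismatch with $U\le u_0$, and $V=\infty$ otherwise. Then $P(V\le v)\le v$ for all $v>0$. Daniels's inequality [14] states that the empirical distribution function of independent uniform variables exceeds the line $av$ somewhere with probability at most $1/a$. By stochastic domination, with probability at least $1-\epsilon^{1/2}$,
$$\#\{V\le v\}\le\epsilon^{-1/2}nv\quad\text{for all }v>0.$$

Put $b=\epsilon^{-1/4}$, and take $n$ so large that $bk/n\le u_0$. By Chernoff's bound, the $l$th smallest $U$ is at most $bl/n$ for every $l\le k$, except with probability $\sum_{l\ge1}e^{-bl/8}$. When both events hold, the first $l$ neighbors contain at most
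$$\#\{V\le\epsilon bl/n\}\le\epsilon^{1/4}l$$
mismatches. Both exceptional probabilities vanish as $\epsilon\to0$. ∎

*Proof of Theorem 1:* Fix $x$ as in Lemma 3, and write $p=p(x)$. For $0<y<1$, let $J=J_y=\{j:p_j>y\}$ and $p(J)=\sum_{j\in J}p_j$. We claim that
$$\liminf_{n\to\infty}P(T\text{ selects a class in }J\mid x)\ge p(J).\tag{4}$$
We may assume that $J$ and its complement are nonempty. For fixed $k$, there are no mismatches with probability tending to one, so (4) follows directly from Lemma 2.

For growing $k$, a few mismatches could decide a nearly tied vote, so we use a second comparison. Form $\theta''_i$ from $\theta'_i$ as follows. If $\theta'_i$ is in $J$, replace it, independently with probability $\delta$, by a uniformly chosen class outside $J$. Otherwise leave it unchanged. For small $\delta>0$, the classes in $J$ remain the most probable. By Lemma 2, the vote on the $\theta''_i$ selects a class in $J$ with probability at least $(1-\delta)p(J)$.

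Let $n_j(l)$, $n'_j(l)$, and $n''_j(l)$ count $w_j$ among the first $l$ terms of the three sequences. The differences $n'_j(l)-n''_j(l)$ for $j\in J$, and $n''_j(l)-n'_j(l)$ for $j\notin J$, are sums of $l$ independent Bernoulli variables with a fixed positive mean. Given $\epsilon>0$, the strong law provides $\gamma>0$ and $l_0$ such that, with probability at least $1-\epsilon$, all these differences are at least $\gamma l$ for $l_0\le l\le k$.

Suppose also that $R<\min(\gamma,1/l_0)$. Then there are no mismatches before $l_0$, and at most $\gamma l$ among the first $l$ neighbors. Hence, for every $l\le k$,
$$n_j(l)\ge n''_j(l)\quad(j\in J),\qquad n_j(l)\le n''_j(l)\quad(j\notin J).$$
With $t_{k+1}=0$, we have $\tau_j=\sum_l(t_l-t_{l+1})n_j(l)$. Monotonicity therefore carries these inequalities over to the class totals. Use the same tie-breaking priorities for both votes. If the vote on the $\theta''_i$ selects a class in $J$, so does the true vote. Letting $n\to\infty$ and then $\epsilon,\delta\to0$ proves (4).

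The probability of a correct decision at $x$ is
$$\int_0^1P(T\text{ selects a class in }J_y\mid x)\,dy.$$
By (4) and Fatou's lemma, its lower limit is at least $\int_0^1p(J_y)\,dy=\sum_jp_j^2$. A second application of Fatou's lemma, over $x$, proves the theorem. ∎

## IV. THE NUMBER OF NEIGHBORS NEEDED BY DUDANI'S RULE

Let $g\ge0$ be nondecreasing and unbounded, with $g(2u)\le Ag(u)$ for all large $u$. Put
$$\rho(u)=u^{-1/d}\,2^{-g(u)}.$$
Let $\mathcal F_g$ consist of the distributions $\mu$ such that, for $\mu$-almost every $x$,
$$\mu(B(x,\rho(u)))\le1/u\quad\text{for all sufficiently large }u.$$
Under a density, a ball of probability $1/u$ has radius of order $u^{-1/d}$. Thus $g(u)$ counts the additional binary scales that $\mu$ may use. No condition is placed on the class probabilities.

*Theorem 2:* Let $k\to\infty$ and $k/n\to0$, and put
$$\beta=\limsup_{n\to\infty}\frac{g(n/k)}k.$$
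There are positive constants $C_1$ and $C_2$, depending only on $d$ and $A$, such that the following hold.

a) For every $\mu\in\mathcal F_g$ and all class probabilities,
$$\limsup_{n\to\infty}P_n(e\mid D)\le P^*+C_1\sqrt\beta.$$

b) If $0<\beta<\infty$, there are $\mu\in\mathcal F_g$ and two classes with constant probabilities for which
$$\limsup_{n\to\infty}P_n(e\mid D)\ge P^*+C_2\min(1,\sqrt\beta).$$

c) If $\beta=\infty$, there is $\mu\in\mathcal F_g$ such that, for all class probabilities,
$$\limsup_{n\to\infty}P_n(e\mid D)=P_{NN}.$$

In particular, $D$ is consistent throughout $\mathcal F_g$ if and only if $g(n/k)/k\to0$. Three cases illustrate the theorem.

1) For $0<s<d$, take $g(u)=(1/s-1/d)\log_2u$ and $A=2$. The defining condition becomes $\mu(B(x,r))\le r^s$ for small $r$, and
$$\beta=\Big(\frac1s-\frac1d\Big)\limsup_{n\to\infty}\frac{\log_2n}k.$$
Consistency is equivalent to $k/\log n\to\infty$.

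2) The choice $g(u)=u^a$, $a>0$, allows balls to have probability of order $(\log(1/r))^{-1/a}$. Consistency is then equivalent to $k/n^{a/(1+a)}\to\infty$.

3) A distribution with a density belongs to every $\mathcal F_g$. Since $g$ may grow arbitrarily slowly, $k\to\infty$ and $k/n\to0$ suffice.

*Proof of a):* Assume $\beta<\infty$. We first confine $r_k$ to a limited range. Put
$$r_-=\rho(2n/k),\qquad r_+=(k^2/n)^{1/d},$$
and let $G$ be the event $r_-<r_k\le r_+$.

For almost every $x$ and large $n$, the expected number of training patterns in $B(x,r_-)$ is at most $k/2$. Chebyshev's inequality and dominated convergence give $P(r_k\le r_-)\to0$.

For the other end, regard $x$ and the training patterns as $n+1$ exchangeable points. Let $r(z)$ be the distance from one of them, $z$, to its $k$th neighbor among the others. A fixed bounded set $\Omega$ can be covered by $O(1+n/k^2)$ cubes of diameter $r_+$. A cube containing a point with $r(z)>r_+$ contains at most $k$ points. Therefore
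$$P(x\in\Omega,\ r_k>r_+)=O(k/n+1/k).$$
Since $\mu(\Omega)$ can be made arbitrarily close to one, $P(G)\to1$.

The interval $(r_-,r_+]$ is covered by
$$H=\lceil g(2n/k)+\log_2(2k)\rceil$$
intervals of the form $(r,2r]$, and $\limsup H/k\le A\beta$.

We next use a counting argument in the style of Stone's lemma [4], one scale at a time. Let $N(z)$ count the points, including $z$, within distance $r(z)/2$ of $z$. Fix $r>0$ and $v\ge1$. Call $z$ *sparse* if $r<r(z)\le2r$ and $N(z)\le v$.

Tile the space with cubes of diameter $r/2$. A tile containing a sparse point contains at most $v$ points in all. A ball of radius $2r$ meets at most $C=(8\sqrt d+2)^d$ tiles. So each point is within $2r$ of at most $Cv$ sparse points. On the other hand, each sparse point has at least $k$ points within $2r$. Counting pairs shows that there are at most $(n+1)Cv/k$ sparse points.

Write $N=N(x)$. Summing over the $H$ scales and using exchangeability,
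$$P(G,\ N\le v)\le bv,\qquad b=CH/k.$$
It follows that
$$E[N^{-1/2};G]\le\int_0^1\min(1,b/y^2)\,dy\le2\sqrt b.\tag{5}$$

Let $W_i=t_i/\sum_lt_l$. On $G$, if $N>1$, then $N-1$ neighbors have weight at least $r_k/2$, and none has weight above $r_k$. In all cases on $G$,
$$\sum_iW_i^2\le W_1\le3/N.$$

Let $\hat p$ and $\hat p'$ be the vectors of normalized class totals computed from the $\theta_i$ and from the $\theta'_i$ of Lemma 3. Because the weights are nonincreasing, $|\hat p_j-\hat p'_j|\le R$ for every $j$. Given the patterns,
$$E\|\hat p'-p(x)\|^2\le\sum_iW_i^2.$$
The selected class maximizes $\hat p_j$. Its true probability therefore falls short of $\max_jp_j(x)$ by at most $2R+\sqrt2\,\|\hat p'-p(x)\|$. Consequently,
$$P_n(e\mid D)-P^*\le2ER+P(G^c)+\sqrt6\,E[N^{-1/2};G].$$
The first two terms vanish. By (5), part a) holds with $C_1=5\sqrt{CA}$.

*Proof of b) and c):* We build successive generations of congruent cubes, starting with the unit cube. In each generation the cubes have disjoint interiors and equal masses summing to one. Two steps are used.

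- A *halving step* replaces each cube by its $2^d$ subcubes.
- A *ladder step* replaces each cube by the $m$ rungs of its ladder. This multiplies the side by $2^{-L(m)}$, where $L(m)=2m+5+\log_2\sqrt d$.

At stage $j$ we fix a power of two $K_j\ge16$ and then choose a large sample size $n_j$, with corresponding number of neighbors $k_j$. We halve until the mass $\pi_j$ of a cube satisfies
$$K_jk_j\le n_j\pi_j<2^dK_jk_j.\tag{6}$$
This is possible, with $\pi_j\le1/2$, when $n_j/k_j$ is large enough. We then take one ladder step with $m_j$ rungs.

Let $\mu$ be the distribution of the limit point obtained by choosing a child cube uniformly at every step. For every $j$, it has type $(m_j,\pi_j)$.

Put $E_j=L(m_1)+\dots+L(m_j)$. We claim that $\mu\in\mathcal F_g$ provided that, for all $j$,
$$E_j+3\le3m_j\le g(4^{-d}/\pi_j).\tag{7}$$

To see this, note that after $j$ ladder steps a cube of mass $\pi$ has side at least $\pi^{1/d}2^{-E_j}$. Given large $u$, consider the first generation whose cubes have mass at most $4^{-d}/u$. Let its side be $\ell$, and let $j\ge1$ ladder steps have been used to reach it. The preceding generation has mass $\pi'$ with $4^{-d}/u<\pi'\le\pi_j$. Whichever kind of step came last, (7) gives
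$$\ell\ge(\pi')^{1/d}2^{-E_j-1}\ge u^{-1/d}2^{-E_j-3}\ge\rho(u).$$
The cubes of this generation that meet a given ball of radius $\rho(u)$ lie in a cube of side $4\ell$. There are thus at most $4^d$ of them, and the ball has probability at most $1/u$. This proves the claim.

The first inequality in (7) holds as soon as $m_j$ is large compared with the earlier stages. For the second, (6) and the doubling condition give, for large $n_j$,
$$g(4^{-d}/\pi_j)\ge\kappa_j\,g(n_j/k_j),\qquad\kappa_j=A^{-3d-\log_2K_j}.\tag{8}$$

For b), take $K_j=16$, so that $\kappa_j=\kappa$ is constant. Put
$$\gamma=\min(1,\kappa\beta/6),\qquad m_j=\lfloor\gamma k_j\rfloor.$$
Choose $n_j$ large, with $g(n_j/k_j)\ge\beta k_j/2$. Then (7) follows from (8). By (6), the expected count $\Lambda$ in a rung lies between $16$ and $\Lambda_0=2^{d+5}/\gamma$, and we may assume $k_j\ge6\Lambda_0$. Apply Lemma 1b) with the fixed value $\delta=1/(160\sqrt{\Lambda_0})$. At every $n_j$, the excess error is at least
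$$\frac1{16000\sqrt{\Lambda_0}}\ge C_2\min(1,\sqrt\beta).$$

For c), take $K_j=2^{j+3}$ and $m_j=jK_jk_j$. Since $\beta=\infty$, we can choose arbitrarily large $n_j$ with $\kappa_jg(n_j/k_j)\ge3m_j$. Again (7) holds. Now $\Lambda<2^d/j$. By Lemma 1a), the probability that $D$ disagrees with the single nearest neighbor rule tends to zero along $n_j$. Thus $P_{n_j}(e\mid D)\to P_{NN}$ for all class probabilities. Theorem 1 supplies the opposite inequality for the upper limit, and the theorem is proved. ∎

Condition (7) served only to place $\mu$ in $\mathcal F_g$. Without it, the construction for c) applies to every sequence with $k\to\infty$ and $k/n\to0$. For every such sequence, Dudani's rule therefore attains the bound of Theorem 1 on some distribution.

## V. CONCLUSION

We have shown that a monotone weighted rule with $k/n\to0$ is never asymptotically worse than the single nearest neighbor rule. For Dudani's rule on $\mathcal F_g$, the $k$ neighbors are worth about $k/g(n/k)$ equal votes in the worst case. On distributions of positive dimension $s<d$, the rule needs $k/\log n\to\infty$, whereas the majority rule needs only $k\to\infty$.

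The lower bounds concern a prescribed sequence of values of $k$ and hold along a subsequence of sample sizes. The distributions that attain them necessarily have no density, although the finite-sample bounds of Lemma 1 also apply to densities that are uniform on the rungs. The best constants in Theorem 2 are not determined here.
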